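\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PB}{\mathcal{P}^{\mathrm{BALL}}}
\newcommand{\PG}{\mathcal{P}^{\mathrm{GOAL}}}
\newcommand{\PH}{\mathcal{P}^{\mathrm{HALF}}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Backward Reachable Trees of Exact Ball-Shaped Goal Sets for Log-Concave Beliefs at Small Risk Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies multi-query planning for linear systems with Gaussian process noise, where a Euclidean ball must be reached with probability at least $1-\epsilon$. Existing backward reachable trees replace this requirement by a smaller set of Gaussian distributions that is easy to propagate. We show that at small risk levels the requirement itself can be propagated, over all log-concave distributions. Suppose that a linear closed loop sends every point of a ball, with probability at least $1-\epsilon$, into a target ball centered at the nominal endpoint. If $\epsilon$ is below an absolute constant, we prove that it does the same for every log-concave distribution that gives the first ball probability at least $1-\epsilon$. Risk therefore does not accumulate with the depth of the tree, in any dimension, and a centered ellipsoid is probabilistically invariant if and only if it is invariant for one step. The constant in this general result is extremely small. For all $\epsilon\le 0.01$, we obtain the same guarantee for trees from a sufficient test on a single point, and the test is also necessary when the noise is isotropic. Counterexamples show that the general statement fails for boxes, for off-center targets, and for $\epsilon>e^{-2}$.
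\end{abstract}

\section{Introduction}
A roadmap is useful only if the guarantees of its edges can be chained. For deterministic funnels \cite{tedrake} this is immediate, because each edge delivers every state of one region to the next region. Under Gaussian process noise, an edge can promise the next region only with probability $1-\epsilon$, and the following edge promises nothing about the states that missed it. After $h$ edges, the resulting bound on the probability of success is $(1-\epsilon)^h$. For box-shaped regions this bound is attained (Example \ref{ex:box}).

Belief-space planners avoid the loss by tracking Gaussian moments. MAXCOVAR \cite{maxcovar} stores a mean and a covariance bound at each node, and PRISM \cite{prism} obtains completeness guarantees for Gaussian queries by first shrinking the covariance. The work closest to ours is MAX-COV-BALL, due to Rose, Aggarwal, Jewison and How \cite{rose}. They require the state to reach a ball with probability $1-\epsilon$, under-approximate this goal by an ambiguity set that couples mean and covariance, and show that their set compares favorably with Wasserstein balls. Their construction rests on \cite[Lemma III.1]{rose}: a controller that is safe for the point masses in their ambiguity set is safe for the whole set.

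We ask whether the approximation is needed. Are point masses also the worst case in the \emph{exact} goal set? A distribution in that set may put mass $\epsilon$ outside the ball, where nothing is certified, while a point inside the ball may already use the full risk budget. The natural guess is that the two risks add. We prove that they do not, provided that the distribution is log-concave and $\epsilon$ is small.

The same question arises for the probabilistic invariant sets of Kofman, De Don\'a and Seron \cite{kofman}, whose definition imposes a chance constraint at every future time. The criteria known to us are sufficient conditions, based on robust invariance against a confidence region of the noise or on covariance bounds \cite{hewing,fiacchini}. Our contributions are:
\begin{itemize}
\item For $\epsilon$ below an absolute constant, we prove that point masses are the worst case in the exact goal set, for every closed-loop matrix and noise covariance, when the target ball is centered at the nominal endpoint (Theorem \ref{thm:general}). At these levels, this gives a necessary and sufficient one-step criterion for the probabilistic invariance of centered ellipsoids (Corollary \ref{cor:inv}).
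\item For every $\epsilon\le0.01$, the level used in the experiments of \cite{rose}, we determine exactly how much Gaussian noise enlarges the radius of a goal set (Theorem \ref{thm:one}).
\item For $\epsilon\le0.01$, we construct trees whose nodes are exact goal sets (Theorem \ref{thm:tree}). We also show that the controllers of MAX-COV-BALL are already safe for sets that contain their ball-shaped ambiguity sets and include non-Gaussian distributions (Theorem \ref{thm:dom}).
\end{itemize}

Our proofs use the localization method of Lov\'asz and Simonovits \cite{ls}, in the form given by Fradelizi and Gu\'edon \cite{fg}, together with Ehrhard's inequality \cite{ehrhard} and the comparison with exponential laws that is standard in reliability theory \cite{barlow}. One step extends a log-concavity property of the Marcum $Q$-function \cite{sun} to anisotropic noise.

\section{Problem Statement}
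\subsection{Notation and Mathematical Preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\BB(\mu,r)$ for a closed ball in $\RR^n$. The standard normal distribution function is $\Phi$. For a risk level $\epsilon\in(0,1/2)$, we set
\[
z=\Phi^{-1}(1-\epsilon),\qquad z_2=\Phi^{-1}(1-\epsilon/2),\qquad q=\log(1/\epsilon).
\]
We let $\chi$ be the $(1-\epsilon)$-quantile of the norm of a standard Gaussian vector in $\RR^n$, so that $\chi\ge z_2>z$. For a covariance matrix $\Sigma$, we set $\sigma(\Sigma)=\sqrt{\lambda_{\max}(\Sigma)}$. The symbols $\zeta$ and $\eta$, with or without primes or subscripts, denote standard normal and unit exponential variables that are independent of each other and of all other variables.

A distribution is \emph{log-concave} if it has a log-concave density on some affine subspace. This class contains point masses, Gaussians, uniform distributions on convex bodies, and Gaussians truncated to convex sets. It is closed under affine maps and independent sums \cite{prekopa}.

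\subsection{Ambiguity Sets of Distributions}
The Gaussian ambiguity set used in \cite{rose} is
\[
\PB(\mu,r)=\{\mathcal N(m,S):\ \|m-\mu\|+z\,\sigma(S)\le r\}.
\]
We instead use the exact goal set and its half-space counterpart:
\begin{align*}
\PG(\mu,r)&=\{\text{log-concave laws of }X:\ \PP(\|X-\mu\|\le r)\ge1-\epsilon\},\\
\PH(\mu,r)&=\{\text{log-concave laws of }X:\ \PP(a^T(X-\mu)\le r)\ge1-\epsilon\text{ for all }\|a\|=1\}.
\end{align*}
We write $X\in\mathcal P$ when the law of $X$ belongs to $\mathcal P$. Both $\PB(\mu,r)$ and $\PG(\mu,r)$ are subsets of $\PH(\mu,r)$. The Gaussian members of $\PG$ form the goal set of \cite[Remark IV.1]{rose}, so $\PG$ contains every inner approximation of the goal considered there.

\subsection{Problem}
We use the dynamics and control law of \cite{rose},
\[
\mathbf x_{k+1}=A\mathbf x_k+B\mathbf u_k+D\mathbf w_k,\qquad
\mathbf u_k=\overline{\mathbf u}_k+K_k(\mathbf x_k-\overline{\mathbf x}_k).
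\]
The $\mathbf w_k$ are independent standard Gaussian vectors, independent of $\mathbf x_0$, and $\overline{\mathbf x}_k$ is the noise-free reference trajectory. An \emph{edge} is an $N$-step policy of this form whose reference starts at a node center $\mu$. Its endpoint is
\begin{equation}\label{eq:edge}
\mathbf x_N=\overline{\mathbf x}_N+F(\mathbf x_0-\mu)+W,\qquad W\sim\mathcal N(0,\Sigma),
\end{equation}
where $F$ is the closed-loop transition matrix and the accumulated noise $W$ is independent of $\mathbf x_0$. Both $F$ and $\Sigma$ may be singular.

As in the programs of \cite{rose}, each face of the state and control polytopes must be respected at each time with probability at least $1-\epsilon$. Every such \emph{face constraint} has the form
\[
\PP\big(a^T(\mathbf x_0-\mu)+s\zeta\le b\big)\ge1-\epsilon,
\]
with $a$, $b$ and $s\ge0$ determined by the edge. We call the edge \emph{$r$-admissible} if all point masses in $\BB(\mu,r)$ satisfy all face constraints. Equivalently, $r\|a\|+zs\le b$ for each constraint.

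\begin{problem}\label{prob:main}
Find conditions on the point masses in $\BB(\mu,r)$ under which an edge steers all of $\PG(\mu,r)$ into the exact goal set of the next node, with all face constraints satisfied and no increase in $\epsilon$.
\end{problem}

Section \ref{sec:method} solves Problem \ref{prob:main} for small $\epsilon$, and Section \ref{sec:coverage} derives the guarantees for trees and invariant sets. Section \ref{sec:examples} measures the gain and shows why the assumptions are needed. The proofs are in the Appendix.

\section{GOAL-BALL: Constructing a BRT of Exact Goal Sets}\label{sec:method}
We build a backward reachable tree (BRT) from two propagation theorems. The first is the counterpart of \cite[Lemma III.1]{rose} for the exact goal set.

\begin{theorem}[Point masses are the worst case]\label{thm:general}
There is an absolute constant $\epsilon_0\in(0,0.01]$ such that the following holds for all $\epsilon\le\epsilon_0$ and $n\ge1$. Let $F\in\RR^{n\times n}$, $W\sim\mathcal N(0,\Sigma)$ and $r,R\ge0$. Then these statements are equivalent:
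\begin{enumerate}
\item[(i)] $\PP(\|Fx+W\|\le R)\ge1-\epsilon$ for every $x\in\BB(0,r)$;
\item[(ii)] $FX+W\in\PG(0,R)$ for every $X\in\PG(0,r)$ that is independent of $W$.
\end{enumerate}
\end{theorem}

The value of $\epsilon_0$ given by our proof is too small for numerical use. We reach a practical level by enclosing the noise-free image of the node in a ball. Let $e$ be a unit eigenvector of $\Sigma$ for its largest eigenvalue, and define
\[
\Psi_\Sigma(\rho)=\min\{R:\ \PP(\|\rho e+W\|\le R)\ge1-\epsilon\},\qquad\rho\ge0.
\]
Thus $\Psi_\Sigma(\rho)^2$ is a quantile of a single Gaussian quadratic form.

\begin{theorem}[Exact radius update]\label{thm:one}
Let $\epsilon\le0.01$, $n\ge1$ and $W\sim\mathcal N(0,\Sigma)$. If $X\in\PG(0,\rho)$ is independent of $W$, then
\[
X+W\in\PG\big(0,\Psi_\Sigma(\rho)\big).
\]
No smaller radius works for all such $X$. In particular, the equivalence in Theorem \ref{thm:general} holds for every $\epsilon\le0.01$ if $\Sigma$ is a multiple of the identity or $F$ is a multiple of an orthogonal matrix.
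\end{theorem}

Both theorems have the same explanation. A log-concave distribution cannot reach far outside a ball without also placing much of its mass well inside it. The failure probability there is below $\epsilon$, and the saving pays for the mass outside. To quantify this, fix $p=0.045$ and define
\begin{equation}\label{eq:H}
H(u)=\begin{cases}
\epsilon e^u,&u\le0,\\
\epsilon+\frac23(p-\epsilon)u,&0<u<\frac32,\\
1,&u\ge\frac32.
\end{cases}
\end{equation}
For $\epsilon\le0.01$ we have $\epsilon e^{3/2}<p$, so convexity of the exponential gives $H(u)\ge\min\{1,\epsilon e^u\}$.

\begin{lemma}\label{lem:needle}
Let $\epsilon\le0.01$ and let $X$ be log-concave. Let $Q$ be an affine function, or let $Q(x)=\kappa(\|x\|^2-r^2)$ with $\kappa>0$. If $\PP(Q(X)>0)\le\epsilon$, then $\EE H(Q(X))\le\epsilon$.
\end{lemma}

It remains to bound the failure probability from a point $x$ by $H(\kappa(\|x\|^2-r^2))$, with one value of $\kappa$ for all directions. For Theorem \ref{thm:one}, this follows from the next lemma. The isotropic case of part (a) is known \cite{sun}.

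\begin{lemma}\label{lem:top}
Let $\Sigma\succ0$, $R>0$ and $\Gamma(\tau)=\PP(\|\sqrt\tau\,e+W\|>R)$.
\begin{enumerate}
\item[(a)] The function $\Gamma$ is log-concave on $[0,\infty)$ and has a positive, bounded derivative.
\item[(b)] If $m\in\RR^n$ and $\Gamma(\|m\|^2)<p$, then $\PP(\|m+W\|>R)\le\Gamma(\|m\|^2)$.
\end{enumerate}
\end{lemma}

We also need two simpler facts. The first is a scalar subadditivity property of quantiles, which handles the face constraints. The second bounds $\Psi_\Sigma$ in closed form.

\begin{lemma}\label{lem:half}
Let $\epsilon\le0.01$.
\begin{enumerate}
\item[(a)] If $T$ is a log-concave real variable with $\PP(T\le b)\ge1-\epsilon$, then $\PP(T+s\zeta\le b+zs)\ge1-\epsilon$ for every $s\ge0$.
\item[(b)] With $\sigma=\sigma(\Sigma)$,
\[
\rho+z\sigma\ \le\ \Psi_\Sigma(\rho)\ \le\ \min\Big\{\rho+\chi\sigma,\ \sqrt{\rho^2+\tr\Sigma}+z\sigma\Big\}.
\]
\end{enumerate}
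\end{lemma}

Now consider an edge \eqref{eq:edge} from a node $(\mu,r)$ to its parent $(\mu',r')$. Set
\[
c=\overline{\mathbf x}_N-\mu',\qquad \rho(r)=\max_{\|x\|\le r}\|c+Fx\|.
\]

\begin{definition}\label{def:cert}
The edge is \emph{certified} if it is $r$-admissible and passes at least one of the following tests.
\begin{enumerate}
\item[(T1)] $\epsilon\le0.01$ and $\Psi_\Sigma(\rho(r))\le r'$.
\item[(T2)] $\epsilon\le\epsilon_0$ and $\PP(\|Fx+W\|\le r'-\|c\|)\ge1-\epsilon$ for all $\|x\|\le r$.
\end{enumerate}
\end{definition}

GOAL-BALL grows a tree with the sampling loop of \cite[Algorithm 1]{rose}. The root is the goal ball $\BB(\mu_{\mathcal G},r_{\mathcal G})$ at its full radius. At each iteration, we select a parent, sample a center, and compute a candidate policy, for instance with the semidefinite program of \cite{rose}. We keep the node if some radius is certified, and assign it the largest such radius. Since $\rho$ and $\Psi_\Sigma$ are nondecreasing, for (T1) this is a scalar bisection. By Lemma \ref{lem:half}(b), it is also sufficient to enforce the explicit inequality
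\[
\sqrt{(\|c\|+r\|F\|)^2+\tr\Sigma}+z\,\sigma(\Sigma)\le r'
\]
in place of (T1). We do not address the global optimization of the policy.

\section{Coverage Guarantees of GOAL-BALL}\label{sec:coverage}
We say that a node \emph{covers} an initial distribution if executing the edges from that node to the root satisfies every face constraint and ends in $\BB(\mu_{\mathcal G},r_{\mathcal G})$ with probability at least $1-\epsilon$.

\begin{theorem}[No accumulation of risk]\label{thm:tree}
In a tree with root $(\mu_{\mathcal G},r_{\mathcal G})$ and certified edges, every node $(\mu,r)$ covers all of $\PG(\mu,r)$, whatever its depth.
\end{theorem}

\begin{remark}[Maximality]
The set $\PG(\mu,r)$ is the largest set of log-concave distributions that the point masses in $\BB(\mu,r)$ certify for all edges. Indeed, for $F=I$ and $\Sigma=0$, every point mass stays in the ball, and only the members of $\PG(\mu,r)$ do so with probability at least $1-\epsilon$. The radius is maximal too. For a fixed policy, (T2) is necessary for steering the node into the largest ball around $\overline{\mathbf x}_N$ inside the parent. If $\Sigma$ is isotropic, (T1) is necessary for steering the node into the parent.
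\end{remark}

Test (T1) can require a larger margin than the margin $z\sigma(\Sigma)$ used by MAX-COV-BALL. On the other hand, the root of MAX-COV-BALL satisfies the goal constraint only if its radius is reduced to $zr_{\mathcal G}/\chi$ \cite[proof of Remark IV.2]{rose}. Tracking one radius for half-spaces and another for balls gives a node-by-node comparison.

\begin{theorem}[Dominance over MAX-COV-BALL sets]\label{thm:dom}
Let $\epsilon\le0.01$. Consider a tree with root $(\mu_{\mathcal G},zr_{\mathcal G}/\chi)$. Suppose that each edge from $(\mu,r)$ to $(\mu',r')$ is $r$-admissible and steers every point mass in $\BB(\mu,r)$ into $\PB(\mu',r')$. Then, with the same controllers, every node $(\mu,r)$ covers
\begin{equation}\label{eq:big}
\PH(\mu,r)\cap\PG(\mu,\chi r/z).
\end{equation}
This set contains $\PB(\mu,r)\cup\PG(\mu,r)$. For $n\ge2$ and $r>0$, it contains Gaussians that are not in $\PB(\mu,r)$.
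\end{theorem}

Repeating one edge leads to invariance. A set $\mathcal E$ is \emph{probabilistically invariant} at level $\epsilon$ if $\mathbf x_0\in\mathcal E$ implies $\PP(\mathbf x_k\in\mathcal E)\ge1-\epsilon$ for all $k\ge1$ \cite{kofman,fiacchini}.

\begin{corollary}[One step suffices]\label{cor:inv}
Let $\mathbf x_{k+1}=F\mathbf x_k+W_k$ with independent $W_k\sim\mathcal N(0,\Sigma)$, and let $\mathcal E=\{x:\|Lx\|\le1\}$ with $L$ invertible.
\begin{enumerate}
\item[(a)] For $\epsilon\le\epsilon_0$, the set $\mathcal E$ is probabilistically invariant if and only if $\PP(Fx+W_0\in\mathcal E)\ge1-\epsilon$ for all $x\in\mathcal E$.
\item[(b)] For $\epsilon\le0.01$, it is probabilistically invariant if $\Psi_{L\Sigma L^T}(\|LFL^{-1}\|)\le1$. This condition is also necessary when $L\Sigma L^T$ is a multiple of the identity.
\end{enumerate}
Under either condition, $\PP(\mathbf x_k\in\mathcal E)\ge1-\epsilon$ for all $k$ whenever $\mathbf x_0$ is log-concave, independent of the noise, and satisfies $\PP(\mathbf x_0\in\mathcal E)\ge1-\epsilon$.
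\end{corollary}

\section{Examples}\label{sec:examples}
\subsection{Size of the Gain}
The experiments of \cite{rose} use $\epsilon=0.01$ with $n=4$ and $n=6$. At these values $\chi/z$ is approximately $1.57$ and $1.76$. The ball of point masses at our root therefore has about $6$ and $30$ times the volume of the corresponding ball for the largest valid $\PB$ root. This comparison concerns the root only.

For invariance, take $F=\gamma I$ with $0\le\gamma<1$, and $\Sigma=I$. Robust invariance against the confidence ball of the noise \cite{hewing} requires a radius of at least $\chi/(1-\gamma)$. For $\epsilon\le0.01$, Corollary \ref{cor:inv}(b) identifies the invariant radii exactly as the solutions of $\Psi_I(\gamma r)\le r$. By Lemma \ref{lem:half}(b) and the triangle inequality, one solution is
\[
r=\frac{z}{1-\gamma}+\sqrt{\frac{n}{1-\gamma^2}}.
\]
Here the factor $\sqrt n$ no longer multiplies $(1-\gamma)^{-1}$.

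\subsection{Necessity of the Assumptions}
\begin{example}[Large risk]\label{ex:level}
Let $n\ge2$, $\epsilon>e^{-2}$, $F=\Sigma=I$ and $r=1$. Choose $R$ so that $\Gamma(1)=\epsilon$. Then statement (i) of Theorem \ref{thm:general} holds. The log-concave vector
\[
X=\big(\sqrt{1-\delta^2},\ \delta(2\eta/q-1),\ 0,\dots,0\big)
\]
satisfies $\|X\|^2=1+4\delta^2\eta(\eta-q)/q^2$, so $X\in\PG(0,1)$. By Lemma \ref{lem:top}(a) and dominated convergence, its failure probability is
\[
\EE\,\Gamma(\|X\|^2)=\epsilon+4\delta^2\,\Gamma'(1)\,(2-q)/q^2+o(\delta^2).
\]
Since $q<2$, this exceeds $\epsilon$ for small $\delta$.
\end{example}

\begin{example}[Boxes]\label{ex:box}
Let $Fx=(0,x_1,\dots,x_{n-1})$ and $W=(\zeta/z_2,0,\dots,0)$. From every point of $[-1,1]^n$, the next state lies in this cube with probability exactly $1-\epsilon$. After $h\le n$ steps, the probability is $(1-\epsilon)^h$.
\end{example}

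\begin{example}[Ellipsoid plus ball]
The second algorithm of \cite{rose} allows the goal to be the Minkowski sum of an ellipsoid and a ball. Take the sum of the degenerate ellipse $[-\ell,\ell]\times\{0\}$ and the unit disk, with $F=\operatorname{diag}(\ell,0)$ and $W=(0,\zeta/z_2)$. Every point of the unit disk succeeds with probability $1-\epsilon$. For the Gaussian $(\zeta'/z_2,0)\in\PG(0,1)$, the success probability tends to $(1-\epsilon)^2$ as $\ell\to\infty$.
\end{example}

\begin{example}[Off-center targets]
Theorem \ref{thm:general} fails at every risk level if $Fx$ is replaced by $c+Fx$. Let the target be the unit disk, and let $W=(s\zeta,0)$ with $s>0$ small. Set
\[
m_0=(1-z_2s,\,0),\qquad m_1=\Big(0,\sqrt{1-z_2^2s^2}\Big).
\]
On the event $|\zeta|\le z_2$, the whole segment $[m_0,m_1]+W$ lies in the target. Hence every point of the unit disk is safe for the affine map $x\mapsto m_0+\frac12(x_1+1)(m_1-m_0)$. This map sends $(2\eta/q-1,0)\in\PG(0,1)$ to $m_0+(\eta/q)(m_1-m_0)$. After adding $W$, the target is missed on both of the disjoint events
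\[
\Big\{\eta>q\big/\sqrt{1-z_2^2s^2}\Big\}\quad\text{and}\quad\{\eta\le s,\ \zeta>z_2+1/q\}.
\]
Their probabilities are $\epsilon-O(s^2)$ and $(1-e^{-s})\Phi(-z_2-1/q)$. The sum exceeds $\epsilon$ for small $s$.
\end{example}

\begin{example}[General distributions]
In Theorem \ref{thm:one} with $\Sigma\ne0$, put mass $1-\epsilon$ at $\rho e$ and mass $\epsilon$ at a distant point. As that point recedes, the success probability tends to $(1-\epsilon)^2$. Thus log-concavity cannot simply be dropped.
\end{example}

\subsection{Results and Conclusion}
At small risk levels, the exact chance constraint on a Euclidean ball can serve as the node of a belief tree, and checking point masses certifies every log-concave distribution in the node. The largest level up to which Theorem \ref{thm:one} holds in all dimensions lies between $0.01$ and $e^{-2}$. We do not know its value, or whether Theorem \ref{thm:general} holds at $\epsilon=0.01$ for all $F$ and $\Sigma$.

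\appendix
We use the following published results.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{prekopa}. In particular, a nonconstant log-concave real variable $T$ has a log-concave survival function. Inverting $t\mapsto-\log\PP(T>t)$ shows that $T$ has the law of $h(\eta)$ for an increasing concave function $h$.
\item[(F2)] Let $f$ and $g$ be bounded and upper semicontinuous on a compact convex set in $\RR^n$. Consider the log-concave probability measures $\nu$ on that set with $\int f\,d\nu\ge0$, and assume that one exists. Then $\int g\,d\nu$ is maximized by a point mass, or by a measure with a log-affine density on a segment and $\int f\,d\nu=0$ \cite{fg}.
\item[(F3)] If $Y$ is the squared norm of a nonconstant Gaussian vector, then $t\mapsto\Phi^{-1}(\PP(Y\le t))$ is concave where it is finite. This is Ehrhard's inequality \cite{ehrhard} applied to sublevel sets. Since $\Phi$ is concave on $[0,\infty)$, the density of $Y$ is nonincreasing beyond its median. Moreover, the median is at most $\EE Y$ \cite{kwapien}.
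\item[(F4)] A polynomial $\xi$ of degree at most two in Gaussian variables satisfies $\EE\xi^4\le81(\EE\xi^2)^2$. For $t\ge0$, a $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $t\sigma$ with probability at most $\Phi(-t)$. These are Gaussian hypercontractivity and isoperimetry \cite{bogachev}.
\end{enumerate}

\medskip\noindent\textbf{Proof of Lemma \ref{lem:needle}.}
The function $H$ is bounded, nondecreasing and upper semicontinuous. We first reduce the lemma to the inequality
\begin{equation}\label{eq:scalar}
\EE H\big(\alpha\eta(\eta/q-1)\big)\le\epsilon\qquad\text{for all }\alpha\ge0.
\end{equation}

\emph{Affine $Q$.} The case of constant $Q(X)$ is trivial. Otherwise $Q(X)$ has the law of $h(\eta)$ as in (F1), with $h(q)\le0$. If $\alpha\ge0$ is a supergradient of $h$ at $q$, then
\[
h(t)\le\alpha(t-q)\le\alpha t(t/q-1),
\]
and \eqref{eq:scalar} applies.

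\emph{Quadratic $Q$.} Conditioning $X$ on a large ball around the origin preserves the hypotheses. By bounded convergence, we may therefore assume compact support. Apply (F2) with $f=\mathbf 1_{\{Q\le0\}}-(1-\epsilon)$ and $g=H\circ Q$. A feasible point mass has $H\circ Q\le\epsilon$. It remains to treat a log-affine law on a segment with $\PP(Q>0)=\epsilon$.

The set $\{Q\le0\}$ meets the segment in an interval. Let $\epsilon_1$ and $\epsilon_2$ be the masses to its left and right. If both are positive, cut the segment at the point with mass $\epsilon_1/\epsilon$ to its left. This point lies in the interval, and each of the two conditional laws again has $\PP(Q>0)=\epsilon$. We may thus assume that one end of the segment lies in $\{Q\le0\}$.

Let $T\ge0$ be the distance from that end. Along the segment,
\[
Q=\kappa(T-b)(T+b'),\qquad b>0,\quad b'\ge0,\quad\PP(T>b)=\epsilon.
\]
Write $T=h(\eta)$ as in (F1), so that $h(q)=b$. Concavity gives $h(t)-b\le\alpha_0(t-q)$ for some $\alpha_0\ge0$. Also, $(h(t)+b')/t$ is nonincreasing, because $h+b'$ is concave and nonnegative. Treating $t\ge q$ and $t\le q$ separately, we obtain in both cases
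\[
\kappa(h(t)-b)(h(t)+b')\le\kappa\alpha_0(b+b')\,t(t/q-1).
\]
Again \eqref{eq:scalar} applies.

\emph{Proof of \eqref{eq:scalar}.} The case $\alpha=0$ is trivial. Let $\alpha>0$, and set $Z=\alpha\eta(\eta/q-1)$, $x=0.98\alpha$ and $t=1/x$. Note that $q\ge4.6$.

First condition on $\eta\le q$, and let $V=\eta(1-\eta/q)$ and $a=q/2$. Solving a quadratic equation gives
\[
\PP(V>v\mid\eta\le q)=\frac{\sinh w}{\sinh a},\qquad w=\sqrt{a^2-2av}.
\]
The conditional density of $V$ is therefore $a\cosh w/(w\sinh a)$. For $0\le v\le1$ we have $w\in[0.8,a]$. The function $\cosh w/w$ is convex, is below $2$ at $0.8$, and is above $2$ at $a\ge2.3$. Hence the density on $[0,1]$ is at most
\[
\coth a=\frac{1+\epsilon}{1-\epsilon}\le\frac1{0.98}.
\]
It follows that $V$ stochastically dominates the uniform law on $[0,0.98]$. Comparing power series gives $(6-2x)e^x\le6+4x+x^2$, and so
\begin{equation}\label{eq:gain}
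\EE[1-e^Z\mid\eta\le q]\ \ge\ 1-\frac{1-e^{-x}}x\ \ge\ \frac{1+3t}{1+4t+6t^2}=:g_1(t).
\end{equation}

Next condition on $\eta>q$. Then $Z$ has the law of $Z'=\alpha\eta'(1+\eta'/q)$. For $u\ge0$, definition \eqref{eq:H} gives
\[
\frac{H(u)-\epsilon}{1-\epsilon}\le(1-p)\mathbf 1_{\{u\ge3/2\}}+p\min\{1,\tfrac23u\}.
\]
We have $\frac23\EE Z'=\frac23\alpha(1+2/q)\le x$. Also $\PP(Z'\ge3/2)=e^{-s}$, where $s>0$ solves $s+s^2/q=1.47t$. Since $q\ge4.6$, comparing coefficients through degree four shows that
\[
e^s\ge1+(s+s^2/q)+0.28(s+s^2/q)^2\ge1+1.47t+0.6t^2.
\]
Consequently,
\begin{equation}\label{eq:loss}
\frac{\EE[H(Z)-\epsilon\mid\eta>q]}{1-\epsilon}\le\frac{0.955}{1+1.47t+0.6t^2}+0.045\min\{1,1/t\}=:g_2(t).
\end{equation}
Together, \eqref{eq:gain} and \eqref{eq:loss} give $\EE H(Z)-\epsilon\le\epsilon(1-\epsilon)(g_2(t)-g_1(t))$. We finish by checking that $g_2\le g_1$.

For $t\ge1$, the inequality $(9t+4)(t-1)\ge0$ gives $tg_1(t)\ge4/11$. Since $1/t+1.47+0.6t\ge1.47+2\sqrt{0.6}>3$, we also have
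\[
tg_2(t)\le0.955/3+0.045<4/11.
\]
For $t\le1$, we use
\[
1-g_1(t)=\frac{t(1+6t)}{1+4t+6t^2},\qquad 1-g_2(t)\ge\frac{t(1.4+0.57t)}{1+1.47t+0.6t^2}.
\]
After clearing denominators, it suffices that $0.4-1.3t+1.26t^2-0.18t^3\ge0$. This cubic is at least $0.4-1.3t+1.08t^2$, whose discriminant is $1.69-1.728<0$. \hfill$\square$

\medskip\noindent\textbf{Identities for Gaussian squared norms.}
The proofs of Lemma \ref{lem:top} and Theorem \ref{thm:general} share the following calculation. Let $\Sigma\succ0$. After a rotation and a scaling, assume that $\Sigma=\operatorname{diag}(s_1,\dots,s_n)$ with $1=s_1\ge\dots\ge s_n>0$, and that $e$ is the first coordinate vector. Put $y=R^2>0$. The law of $Y=\|m+W\|^2$ depends on $m$ only through $\theta_i=m_i^2$, since
\[
\EE e^{-uY}=\prod_i(1+2us_i)^{-1/2}\exp\Big(\frac{\theta_i}{2s_i}\Big(\frac1{1+2us_i}-1\Big)\Big).
\]
Thus $Y$ has the law of $\sum_is_i\zeta_i^2+\sum_iS_i$, with independent terms. Here $S_i$ is the sum of a Poisson number, with mean $\theta_i/(2s_i)$, of independent copies of $2s_i\eta$. For bounded measurable $\varphi$, it follows that
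\begin{equation}\label{eq:gen}
\partial_{\theta_i}\EE\varphi(Y)=\frac{\EE\varphi(Y+2s_i\eta)-\EE\varphi(Y)}{2s_i}.
\end{equation}

Set $G(\theta)=\PP(Y>y)$, $Y^{i}=Y+2s_i\eta$ and $Y^{ij}=Y^i+2s_j\eta'$. We write $f_V$ for the density of a variable $V$. If $V$ has no atoms, then
\[
2s\,f_{V+2s\eta}(y)=\EE\big[e^{-(y-V)/(2s)};\,V\le y\big]=\PP(V\le y<V+2s\eta),
\]
and this expression is continuous in $y$. If $f_V$ is continuous, differentiation gives $f_V-f_{V+2s\eta}=2sf'_{V+2s\eta}$. Combining these identities with \eqref{eq:gen}, we obtain
\begin{equation}\label{eq:der}
\partial_iG=f_{Y^i}(y)>0,\qquad
\partial_i\partial_jG=-f'_{Y^{ij}}(y),\qquad
\partial_iG-\partial_jG=2(s_i-s_j)\,\partial_i\partial_jG.
\end{equation}
Since $2\eta$ is chi-square with two degrees of freedom, $Y^{ij}$ is the squared norm of a Gaussian vector in $\RR^{n+4}$. Its mean is at most $\EE Y+4$. Therefore (F3) gives
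\begin{equation}\label{eq:sign}
\partial_i\partial_jG\ge0\quad\text{if }\PP(Y^{ij}>y)\le\tfrac12,\text{ and in particular if }\EE Y+4\le y.
\end{equation}

\medskip\noindent\textbf{Proof of Lemma \ref{lem:top}.}
We use the normalization above, and let $C_j$ denote an independent chi-square variable with $j$ degrees of freedom.

\emph{(a)} Equations \eqref{eq:gen} and \eqref{eq:der} give $0<\Gamma'\le1/2$. Let $V_j=\|W\|^2+C_{2j}$, with $C_0=0$, and let $a_j=\PP(V_j>y)>0$. The Poisson representation gives
\[
\Gamma(\tau)=e^{-\tau/2}\sum_{j\ge0}a_j\frac{(\tau/2)^j}{j!}.
\]
For $j\ge1$, the density of $V_j$ at $t$ is proportional to
\[
e^{-t/2}\int_{\RR^{n-1}}(t-\|w\|^2)_+^{\,j-1/2}\exp\Big(-\frac12\sum_{i\ge2}(s_i^{-1}-1)w_i^2\Big)dw.
\]
The integrand is jointly log-concave in $(t,w)$, because $s_i\le1$. By (F1), $V_j$ is log-concave.

Put $h_j=f_{V_j}(y)/a_j$. Since $a_j-a_{j-1}=2f_{V_j}(y)$, we have $a_{j-1}=a_j(1-2h_j)$, and in particular $2h_j<1$. Log-concavity of the survival function gives
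\[
a_{j+1}=\PP(V_j>y-2\eta)\le a_j\,\EE e^{2h_j\eta}=\frac{a_j}{1-2h_j}=\frac{a_j^2}{a_{j-1}}.
\]
Hence $a_{j+1}/a_j$ is nonincreasing for $j\ge0$. The quantity $1+2(\log\Gamma)'(\tau)$ is the average of these ratios with weights proportional to $a_j(\tau/2)^j/j!$. These weights increase with $\tau$ in likelihood ratio order, so the average is nonincreasing.

\emph{(b)} We claim that $G(\theta)\le p$ implies $\partial_1G\ge\partial_jG$ for every $j\ge2$. By \eqref{eq:der} and \eqref{eq:sign}, it suffices to show that $\PP(Y^{1j}>y)\le1/2$.

Write $Y=Y'+\zeta_1^2+s_j\zeta_j^2$, with $Y'$ independent of $\zeta_1$ and $\zeta_j$. Passing to $Y^{1j}$ replaces each of the two squares by a chi-square variable with three degrees of freedom. Set $w(\phi)=\cos^2\phi+s_j\sin^2\phi$. In polar coordinates,
\[
Y\overset d=Y'+w(\phi)C_2,\qquad Y^{1j}\overset d=Y'+w(\phi')C_6.
\]
Here the variables on each right side are independent, $\phi$ is uniform on $[0,\pi/2]$, and $\phi'$ has density $\frac2\pi(1-\cos4\phi)$ on that interval. For $0<a\le\pi/2$,
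\[
\frac{\PP(\phi'\le a)}{\PP(\phi\le a)}=1-\frac{\sin4a}{4a}\le1+\frac1\pi<\frac43.
\]
The function $a\mapsto\PP(Y'+w(a)C_2>y)$ is nonnegative and nonincreasing. Integrating over its level sets gives
\[
\PP(Y'+w(\phi')C_2>y)\le\tfrac43G(\theta)\le0.06.
\]
For every real $t$, we have $\PP(C_6>t)=J(\PP(C_2>t))$, where $J(u)=u(1-\log u+\frac12\log^2u)$. Since $J'(u)=\frac12\log^2u$, the function $J$ is increasing and concave on $(0,1]$. Jensen's inequality yields
\[
\PP(Y^{1j}>y)\le J(0.06)<0.47,
\]
which proves the claim.

Now follow the segment from $(\|m\|^2,0,\dots,0)$ to $(m_1^2,\dots,m_n^2)$. The derivative of $G$ along it is $\sum_{j\ge2}m_j^2(\partial_jG-\partial_1G)$, which is nonpositive wherever $G\le p$. The initial value is $\Gamma(\|m\|^2)<p$, so $G$ is nonincreasing on the whole segment. \hfill$\square$

\medskip\noindent\textbf{Reduction to nonsingular noise.}
Theorems \ref{thm:general} and \ref{thm:one} are immediate for $\Sigma=0$. For $\Sigma\ne0$, the law of $\|m+W\|$ has no atoms and its support is a half-line. A bound $\PP(\|m+W\|\le R)\ge1-\epsilon$ therefore becomes strict when $R$ is replaced by any $R'>R$. If the bound holds on a compact set of means $m$, then by continuity it holds there with radius $R'$ and covariance $\Sigma+\delta I$, for all small $\delta>0$. This perturbation keeps $e$ a top eigenvector. We can apply the nonsingular case, let $\delta\downarrow0$ using the closedness of the ball, and then let $R'\downarrow R$. In both proofs below, we thus assume $\Sigma\succ0$ and use the normalization $s_1=1$. Log-concavity of the final state is automatic.

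\medskip\noindent\textbf{Proof of Theorem \ref{thm:one}.}
Suppose that $R$ satisfies $\Gamma(\rho^2)\le\epsilon$, and set $\kappa=(\log\Gamma)'(\rho^2)>0$. For $m\in\RR^n$, let $u=\kappa(\|m\|^2-\rho^2)$. Lemma \ref{lem:top}(a) gives $\Gamma(\|m\|^2)\le\epsilon e^u$. If $u<3/2$, this is below $p$, and Lemma \ref{lem:top}(b) gives
\[
\PP(\|m+W\|>R)\le\epsilon e^u\le H(u).
\]
If $u\ge3/2$, the probability is at most $1=H(u)$. Averaging over $m=X$ and applying Lemma \ref{lem:needle} yields $\PP(\|X+W\|>R)\le\epsilon$.

The point mass at $\rho e$ shows that the radius $\Psi_\Sigma(\rho)$ cannot be reduced. For the last assertion, under either hypothesis on $F$ or $\Sigma$, statement (i) implies $\Psi_\Sigma(r\|F\|)\le R$. Since $FX\in\PG(0,r\|F\|)$, statement (ii) follows. The converse holds because point masses are log-concave. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:general}.}
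Statement (ii) contains (i) as a special case. Assume (i). The case $F=0$ is trivial, so we rescale $X$ and $r$ to obtain $\|F\|=1$. Choose a unit vector $v$ with $F^TFv=v$. For $Y_x=\|Fx+W\|^2$, define
\begin{align*}
b(x)&=y-\EE Y_x=y-\tr\Sigma-\|Fx\|^2,\\
\omega(x)^2&=\operatorname{Var}Y_x=2\tr\Sigma^2+4\|\Sigma^{1/2}Fx\|^2\ge2,\\
M(\tau)&=\max_{\|x\|^2=\tau}\PP(Y_x>y).
\end{align*}
Let $d=b(rv)$, which is the minimum of $b$ on $\BB(0,r)$. We will show that $d>0$ and that
\begin{equation}\label{eq:major}
M(\tau)\le H\big(3(\tau-r^2)/d\big)\qquad\text{for all }\tau\ge0.
\end{equation}
Lemma \ref{lem:needle} then gives $\PP(\|FX+W\|>R)\le\EE M(\|X\|^2)\le\epsilon$.

\emph{Step 1: choice of $\epsilon_0$.} Let $\xi=(Y_x-\EE Y_x)/\omega(x)$. By (F4) and H\"older's inequality, $\EE|\xi|\ge1/9$, so $\EE\xi_+\ge1/18$. The Cauchy--Schwarz inequality then gives
\[
\PP(\xi>1/36)\ge36^{-2}>\Phi(-4).
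\]
By (F3), the function $\psi(t)=\Phi^{-1}(\PP(\xi\le t))$ is concave and $\psi(0)\ge0$. Since $\psi(1/36)\le4$, we have $\psi(t)\le144t$ for $t\ge1/36$. Set $\epsilon_0=\frac12\Phi(-144\cdot200)$. Then $\PP(\xi>200)>\epsilon_0$, and (i) forces
\begin{equation}\label{eq:gap}
b(x)\ge200\,\omega(x)\qquad\text{for }\|x\|\le r.
\end{equation}
In particular, $d\ge200\sqrt2>280$.

\emph{Step 2: a variance bound for all directions.} We claim that
\begin{equation}\label{eq:var}
\omega(x)\le\tfrac3{200}\sqrt{d\,b(x)}\qquad\text{for }\|x\|\le r.
\end{equation}
Write $x=av+w$ with $w\perp v$, so that $Fw\perp Fv$. With $\delta=\|w\|^2-\|Fw\|^2\ge0$, we have
\[
b(x)=d+r^2-\|x\|^2+\delta\ge\delta.
\]
Let $t=\sqrt{d/b(x)}\le1$ and $x'=\pm\sqrt{r^2-t^2\|w\|^2}\,v+tw$. Then $\|x'\|=r$ and $b(x')=d+t^2\delta\le2d$. For at least one choice of sign, $\|\Sigma^{1/2}Fx'\|\ge t\|\Sigma^{1/2}Fw\|$. For that sign, \eqref{eq:gap} gives
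\[
2t\|\Sigma^{1/2}Fw\|\le\omega(x')\le2d/200.
\]
By the triangle inequality and \eqref{eq:gap},
\[
\omega(x)\le\omega(rv)+2\|\Sigma^{1/2}Fw\|\le\frac{d+2\sqrt{d\,b(x)}}{200}.
\]
Since $d\le b(x)$, this proves \eqref{eq:var}.

\emph{Step 3: a common rate of tail decay.} Let $\lambda=12/d<1/4$ and $\|x\|\le r$, and put $\theta_i=(Fx)_i^2$. Reweighting the law of $Fx+W$ by $e^{\lambda Y_x}$ gives another Gaussian law. Under it, the mean of $Y_x$ is
\[
\sum_i\Big(\frac{s_i}{1-2\lambda s_i}+\frac{\theta_i}{(1-2\lambda s_i)^2}\Big)
\le\EE Y_x+3\lambda\,\omega(x)^2\le\EE Y_x+\frac{b(x)}2\le y-\frac d2.
\]
The first inequality uses $(1-u)^{-1}\le1+2u$ and $(1-u)^{-2}\le1+6u$ on $[0,1/2]$. The second uses \eqref{eq:var}. By (F3), the function $e^{\lambda t}f_{Y_x}(t)$ is nonincreasing for $t\ge y-d/2$. Integration gives
\begin{equation}\label{eq:haz}
\PP(Y_x>y-\Delta)\ge e^{\lambda\Delta}\,\PP(Y_x>y)\qquad\text{for }0\le\Delta\le d/2,\ \|x\|\le r.
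\end{equation}

\emph{Step 4: outside the ball.} If $\|x\|^2\le r^2+d/2$, then $b(x)\ge d/2>4$. Along a ray from the origin, $\theta$ equals $\|x\|^2$ times a fixed nonnegative vector. By \eqref{eq:der} and \eqref{eq:sign}, the failure probability along each ray is nondecreasing and convex in $\|x\|^2$ on $[0,r^2+d/2]$. The same is true of the maximum $M$.

Let $\|x'\|^2=r^2+d/2$, and let $x=rx'/\|x'\|$. Then
\[
b(x')\ge b(x)-d/2\ge b(x)/2,\qquad \omega(x')^2\le\omega(x)^2+2d.
\]
Chebyshev's inequality and \eqref{eq:gap} give
\[
M(r^2+d/2)\le\frac4{200^2}+\frac8d<p.
\]
Since $M(r^2)\le\epsilon$, convexity proves \eqref{eq:major} on $[r^2,r^2+d/2]$. For larger $\tau$, its right side equals one.

\emph{Step 5: inside the ball.} It suffices to prove that the right derivative of $M$ satisfies
\begin{equation}\label{eq:slope}
M'(\tau)\ge\tfrac\lambda4M(\tau)\qquad\text{for }0\le\tau\le r^2.
\end{equation}
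Indeed, $\lambda/4=3/d$ and $M(r^2)\le\epsilon$, so integrating \eqref{eq:slope} gives \eqref{eq:major} on $[0,r^2]$. Put $\Delta=2/\lambda=d/6$.

Suppose first that $\Delta\le\tau\le r^2$. Let $x$ attain $M(\tau-\Delta)$, and let $t_-<0<t_+$ solve $\|x+tv\|^2=\tau$. Since $F^TFv=v$,
\[
Y_{x+t_\pm v}=Y_x+\Delta+2t_\pm\langle Fv,W\rangle.
\]
For every value of $W$, at least one of these two quantities is at least $Y_x+\Delta$. A union bound and \eqref{eq:haz} give
\[
2M(\tau)\ge\PP(Y_x>y-\Delta)\ge e^2M(\tau-\Delta).
\]
Thus $M(\tau-\Delta)\le M(\tau)/2$. Convexity yields $M'(\tau)\ge M(\tau)/(2\Delta)$, which is \eqref{eq:slope}.

Suppose next that $\tau\le\min\{\Delta,r^2\}$. Equations \eqref{eq:gen} and \eqref{eq:haz} at $x=0$ give
\[
\partial_iG(0)\ge\frac{\lambda G(0)}{2s_i}\,\EE\min\{2s_i\eta,d/2\}\ge\lambda G(0)\,\EE\min\{\eta,1\}\ge\frac\lambda2G(0).
\]
Following the ray through $v$, for which $\|Fv\|=1$, we obtain $M'(0)\ge\lambda M(0)/2$. By convexity,
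\[
M(\tau)\le M(0)+\tau M'(\tau)\le(2/\lambda+\Delta)M'(\tau)=(4/\lambda)M'(\tau).
\]
This proves \eqref{eq:slope}. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:half}.}
\emph{(a)} Assume $s>0$. Since $\Phi$ is log-concave, there is $\kappa>0$ such that, for all $t$,
\[
\PP(t+s\zeta>b+zs)=\Phi\big((t-b)/s-z\big)\le\min\{1,\epsilon e^{\kappa(t-b)}\}\le H(\kappa(t-b)).
\]
The claim follows from the affine case of Lemma \ref{lem:needle}.

\emph{(b)} The bounds $\rho+z\sigma$ and $\rho+\chi\sigma$ follow from $\rho+e^TW\le\|\rho e+W\|\le\rho+\|W\|$. By (F3), the median of $\|\rho e+W\|$ is at most $\sqrt{\rho^2+\tr\Sigma}$. The isoperimetric bound in (F4) gives the remaining inequality. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:tree}.}
Consider a certified edge and $\mathbf x_0\in\PG(\mu,r)$. Since $\mathbf x_0\in\PH(\mu,r)$, we have $\PP(a^T(\mathbf x_0-\mu)\le r\|a\|)\ge1-\epsilon$ for every $a$. Lemma \ref{lem:half}(a) and admissibility give all face constraints.

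Under (T1), we have $c+F(\mathbf x_0-\mu)\in\PG(0,\rho(r))$, so Theorem \ref{thm:one} gives $\mathbf x_N\in\PG(\mu',r')$. Under (T2), Theorem \ref{thm:general} gives
\[
\mathbf x_N\in\PG(\overline{\mathbf x}_N,r'-\|c\|)\subseteq\PG(\mu',r').
\]
The state $\mathbf x_N$ is independent of the noise on later edges. Induction on the depth completes the proof. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:dom}.}
Put $\beta=\chi/z>1$. For each edge, the hypothesis on point masses says that $\rho(r)+z\sigma\le r'$, where $\sigma=\sigma(\Sigma)$. Let $\mathbf x_0$ belong to \eqref{eq:big}. The face constraints follow from $\mathbf x_0\in\PH(\mu,r)$, as in the preceding proof. We also have
\[
\rho(r)=\max_{\|a\|=1}\big(|a^Tc|+r\|F^Ta\|\big).
\]
By Lemma \ref{lem:half}(a), for each unit vector $a$, the variable $a^T(\mathbf x_N-\mu')$ is at most $\rho(r)+z\sigma$ with probability at least $1-\epsilon$. Thus $\mathbf x_N\in\PH(\mu',r')$. The formula for $\rho$ also gives $\rho(\beta r)\le\beta\rho(r)$. By Lemma \ref{lem:half}(b),
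\[
\Psi_\Sigma(\rho(\beta r))\le\beta\rho(r)+\chi\sigma\le\beta r'.
\]
Theorem \ref{thm:one} now gives $\mathbf x_N\in\PG(\mu',\beta r')$. By induction, the final state lies in $\PG(\mu_{\mathcal G},r_{\mathcal G})$.

The inclusion of $\PG(\mu,r)$ in \eqref{eq:big} is immediate. A Gaussian $\mathcal N(m,S)\in\PB(\mu,r)$ satisfies $\|m-\mu\|+\chi\sigma(S)\le\beta r$, which gives the other inclusion. Finally, consider
\[
\mu+\frac r{\sqrt2}(\zeta/z,\,1,\,0,\dots,0).
\]
This Gaussian lies in $\PH(\mu,r)$ by the Cauchy--Schwarz inequality. It lies in $\PG(\mu,\beta r)$ because its distance from $\mu$ is at most $\beta r$ when $|\zeta|\le\chi$. For this Gaussian, $\|m-\mu\|+z\sigma(S)=\sqrt2\,r$, so it is not in $\PB(\mu,r)$. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor:inv}.}
In the coordinates $Lx$, the set $\mathcal E$ is the unit ball, the transition matrix is $LFL^{-1}$, and the noise covariance is $L\Sigma L^T$. Under the condition in (a) or (b), Theorem \ref{thm:general} or Theorem \ref{thm:one}, respectively, shows that one step maps $\PG(0,1)$ into itself. Induction proves sufficiency and the last assertion. Necessity in (a) is the case $k=1$ of the definition. For necessity in (b), apply that case to a unit vector at which $LFL^{-1}$ attains its norm. \hfill$\square$

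\end{document}
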